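\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathsf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Graph Disaggregation Without Internal Edges:\\ A Spectral Detachment Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disaggregation splits a vertex of large degree into pieces, which are usually tied together by heavy internal edges or by an expander. We show that the original edges can often do this work alone. For a connected weighted graph, let $\theta$ be the largest weighted mean leverage score at a split vertex. Suppose that each piece is a small fraction of its vertex, and that the pieces have large average weighted degree relative to the heaviest edge there. Then the best constant in the energy inequality that governs preconditioning is $1-\theta+o(1)$. This identifies the internal weight needed for a given accuracy. Every connected unweighted graph on $n$ vertices has a disaggregation with unit weights, degree $O(1/\eps)$ and $O(n/\eps)$ internal edges whose constant is at least $1-\eps$. With no internal edges, every loopless unweighted connected graph can be split into pieces of prescribed degrees, averaging at least $\Delta\ge3$ at each split vertex, so that at most $n$ normalized adjacency eigenvalues reach the Ramanujan bound $2\sqrt{\Delta-1}/\Delta$. For large minimum degree we also find the exact worst-case second eigenvalue of the best $\Delta$-regular splitting. The proofs use interlacing families and establish existence only.
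\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50; 05C48; 65F08; 65F15

\section{Introduction}

In a network with a power law degree distribution, a few vertices meet a large share of the edges, and this makes Laplacian computations hard to distribute among processors. Kuhlemann and Vassilevski \cite{KV} proposed to \emph{disaggregate} such vertices. Each one is split into pieces of small degree, its edges are dealt out among the pieces, and the pieces are joined by new \emph{internal} edges. They conjectured that, under suitable conditions, heavy internal edges make the new Laplacian eigenvalues approximate the old ones.

Hu, Urschel and Zikatanov \cite{HUZ} showed that this fails in general for the unscaled Laplacian. They introduced a diagonally scaled operator whose eigenvalues interlace the original ones, and proved that it gives a preconditioner with condition number $1+\eps$ once the internal weights are large enough. Lee, Peng and Spielman \cite[Section 7.1]{LPS} join the pieces by a heavy clique or expander, and internal expanders are still used for degree reduction in recent work \cite{LV}. In these arguments the original edges are dealt out without regard to the spectrum, and the internal edges make up for it.

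A splitting with no internal edges is known in graph theory as a \emph{detachment}. Nash-Williams \cite{NW} characterized when a connected detachment exists. His condition involves only the number of pieces of each vertex, and the degrees of the pieces can then be prescribed at will. We prove a spectral theorem of the same kind. Internal edges fit into it as loops added before splitting.

First, in Section 2, we give a trace criterion for a quadratic form to be positive on the piecewise constant functions of some splitting.

Next, in Section 3, we consider connected loopless unweighted graphs on $n$ vertices, with pieces of average degree at least $\Delta\ge3$ at each split vertex. Some detachment has at most $n$ normalized adjacency eigenvalues at or above $2\sqrt{\Delta-1}/\Delta$. For a graph with two vertices, our theorem gives the bipartite Ramanujan multigraphs of all sizes of Marcus, Spielman and Srivastava \cite{MSS4}. If the minimum degree is $\delta$ and the second eigenvalue is at most $\mu\in[(\Delta-1)^{-1/2},1]$, then some detachment has second eigenvalue at most
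\[
\mu+\frac{1-\mu^2}{\Delta\mu}+\frac1{\sqrt\delta}.
\]
For every integer $\Delta\ge3$ this curve is optimal in the worst case as $\delta\to\infty$.

Finally, in Section 4, we treat relative error for connected weighted graphs. Let $c\le1$ be the constant in the energy inequality on which the preconditioner of \cite{HUZ} rests. Let $\theta$ be the largest weighted mean leverage score at a split vertex. Let $2/\rho$ be the least average weighted degree of the pieces of a split vertex, in units of the heaviest edge at that vertex. If $\theta+\rho<1$, some detachment achieves
\[
c\ \ge\ \Bigl(\sqrt{(1-\theta)(1-\rho)}-\sqrt{\theta\rho}\Bigr)^2 .
\]
Conversely, on every graph, $c\le1-\theta+o(1)$ when the pieces are small fractions of their vertices. For large pieces of much larger vertices, mean leverage is therefore the only obstruction. Since leverage scores sum to $n-1$, it follows that $O(n/\eps)$ internal edges of unit weight suffice for $c\ge1-\eps$ on any connected unweighted graph, however dense. We also obtain a quantitative form of the conjecture of \cite{KV} for the scaled operator.

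The method builds on the interlacing family of random swaps \cite{MSS4}, on the use of exterior powers by Hall, Puder and Sawin \cite{HPS}, and on the multivariate barrier argument of \cite{MSS2}. We need a root bound for many derivatives in each of many variables. In one variable such a bound is known; see Ravichandran \cite{Rav}, who credits Marcus, and whose estimates contain an expression of the same shape as our bound for $c$. Leake and Ryder \cite{LR} showed that the natural lossless multivariate barrier inequality is false. They also mention an unpublished multivariate bound of Br\"and\'en and Marcus, which we have not seen. Chen and Liu \cite{CL} use repeated differentiation in several variables to select prescribed numbers of vectors from the groups of a Parseval frame. Our forms are indefinite. The step that handles them is Lemma \ref{lem:step}, in which passing to several variables costs only one derivative per variable.

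\section{Disaggregation of a Quadratic Form}

Let $\G=(V,E,\omega)$ be a connected graph with $n\ge2$ vertices, positive edge weights and Laplacian $A$. Parallel edges and loops are allowed, and loops contribute nothing to $A$. Every edge has two \emph{ends}, and $d_v$ is the number of ends at $v$. A \emph{specification} gives, for each $v$, positive integers $d_{v,1},\dots,d_{v,k_v}$ with sum $d_v$. A vertex with $k_v\ge2$ is a \emph{hub}. We assume that there is at least one, and number the hubs $1,\dots,m$.

A \emph{detachment} $\G_D$ with this specification partitions the ends at each $v$ into \emph{pieces} of the given sizes. The pieces are the vertices of $\G_D$, and each edge of $\G$ keeps its weight and joins the pieces that contain its ends. We write $A_D$ for the Laplacian of $\G_D$. A loop whose ends fall in different pieces becomes an internal edge. Thus every disaggregation in the sense of \cite{KV,HUZ} is a detachment of the original graph with loops added. We do not require the internal edges at a hub to connect its pieces.

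Let $\mathcal H$ be the space of real functions on the ends, with the standard inner product. Let $\one_v$ be the indicator of the ends at $v$, and let $C$ be the span of the $\one_v$. Let $W_v$ be the space of functions supported on the ends at $v$ with sum zero, and let $Q_v$ be the orthogonal projection onto $W_v$. Given a detachment, let $F_v\subseteq W_v$ consist of the functions that are constant on each piece. Then $\dim F_v=k_v-1$, and the functions on the vertices of $\G_D$ are identified with
\[
C\oplus F,\qquad F=F_1\oplus\dots\oplus F_m .
\]
Only $F$ depends on the detachment. We want to choose it so that a given form is positive there.

We begin in one variable. The induction in the next proof is the known barrier step for a derivative \cite[Proposition 3.1]{Rav}.

\begin{lemma}\label{lem:one}
Let $g$ be a polynomial of degree at least $s\ge2$, with positive leading coefficient and only negative real roots. Let $z>0$ satisfy $zg'(0)/g(0)\le s-1$. Then $g^{(s)}$ and $(tg(t))^{(s)}$ are positive on $[-z,0]$.
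\end{lemma}

\begin{proof}
The claim is clear at $0$. The hypothesis persists when $z$ decreases, so it suffices to treat the point $-z$. Put $\gamma=z/(s-1)$, $x_j=-j\gamma$ and $u_j=g^{(j)}/g^{(j+1)}$. We show for $0\le j\le s-1$ that $x_j$ exceeds every root of $g^{(j)}$ and that $u_j(x_j)\ge\gamma$. For $j=0$ this is the hypothesis.

Suppose it holds for some $j\le s-2$. We have $u_j(t)=(\sum_i(t-t_i)^{-1})^{-1}$, where the $t_i$ are the roots of $g^{(j)}$, and there are at least two of them. Hence $\gamma\le u_j(x_j)<x_j-\max_it_i$. So $x_{j+1}$ exceeds the roots of $g^{(j)}$, and therefore those of $g^{(j+1)}$. To the right of the $t_i$, the function $u_j$ is positive and concave, being a multiple of a harmonic mean of positive affine functions. Also $u_j'=1-u_j/u_{j+1}$. Thus
\[
\gamma\le u_j(x_j)\le u_j(x_{j+1})+\gamma\Bigl(1-\frac{u_j(x_{j+1})}{u_{j+1}(x_{j+1})}\Bigr),
\]
which gives $u_{j+1}(x_{j+1})\ge\gamma$.

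At $x_{s-1}=-z$ we obtain $0<zg^{(s)}\le(s-1)g^{(s-1)}$. Therefore $(tg)^{(s)}=sg^{(s-1)}-zg^{(s)}>0$ at that point.
\end{proof}

Call a real homogeneous polynomial $p$ on the real symmetric matrices \emph{admissible} if $p(I)>0$ and $p(S+iS')\ne0$ whenever $S$ is symmetric and $S'\succ0$. The determinant is an example. An admissible polynomial is hyperbolic. Its cone $\Gamma(p)$ is the connected component of $\{p\ne0\}$ that contains $I$. We write $\partial_Q$ for the derivative in the direction $Q$, and use two standard consequences of G\aa rding's theory \cite{Gar}.
\begin{itemize}
\item[(H1)] $\Gamma(p)$ is an open convex cone containing the positive definite matrices. In particular, $S+Y\in\Gamma(p)$ for $S\in\Gamma(p)$ and $Y\succeq0$.
\item[(H2)] If $Q\succeq0$ and $\partial_Qp\not\equiv0$, then $\partial_Qp$ is admissible and $\Gamma(\partial_Qp)\supseteq\Gamma(p)$.
\end{itemize}
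For singular $Q$, (H2) follows from the case $Q\succ0$ by Hurwitz's theorem on the tube $\{S+iS':S'\in\Gamma(p)\}$. Hurwitz's theorem and (H1) also show that $t\mapsto p(S+tQ)$ has only negative real roots when $S\in\Gamma(p)$ and $Q\succeq0$.

\begin{lemma}\label{lem:step}
Let $p$ be admissible, $S\in\Gamma(p)$, $Q\succeq0$, $z>0$ and $r>s\ge2$. Suppose that $\partial_Q^{r+1}p\equiv0$, that $f(t)=p(S+tQ)$ has degree $r$, and that its roots $-a_1,\dots,-a_r$ satisfy
\[
z\sum_{j\ne i}\frac1{a_j}\le s-1\qquad(1\le i\le r).
\]
Then $q=\partial_Q^sp$ is admissible, $S-zQ\in\Gamma(q)$, and
\[
\frac{\partial_Yq}{q}(S-zQ)\le\frac{\partial_Yp}{p}(S)\qquad\text{for all }Y\succeq0 .
\]
\end{lemma}

\begin{proof}
Put $f_i=f/(t+a_i)$, so that $f=tf_i+a_if_i$. Lemma \ref{lem:one}, applied to $f_i$, gives
\begin{equation}\label{eq:dom}
q(S+tQ)=f^{(s)}(t)>a_if_i^{(s)}(t)>0\qquad(-z\le t\le0).
\end{equation}
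By (H2), $q$ is admissible and $S\in\Gamma(q)$. By \eqref{eq:dom}, the segment from $S$ to $S-zQ$ stays in $\Gamma(q)$.

Let $\psi(t)=\partial_Yp(S+tQ)/f(t)$. This real rational function is bounded at infinity. For $\operatorname{Im}t>0$ and $\gamma>0$, the polynomial $y\mapsto p(S+tQ+i\gamma I+yY)$ has no zero with $\operatorname{Im}y\ge0$. Its logarithmic derivative at $0$ therefore has nonpositive imaginary part. Letting $\gamma\to0$ gives $\operatorname{Im}\psi(t)\le0$. So the poles of $\psi$ are simple, with positive residues:
\[
\psi(t)=\alpha+\sum_i\frac{\alpha_i}{t+a_i},\qquad\alpha_i\ge0 .
\]
Hence $\partial_Yq(S+tQ)=\alpha f^{(s)}(t)+\sum_i\alpha_if_i^{(s)}(t)$. Divide by $f^{(s)}(t)$ and set $t=-z$. By \eqref{eq:dom}, the result is at most $\alpha+\sum_i\alpha_i/a_i=\psi(0)$.
\end{proof}

We also need the following result. It is Theorems 3.3 and 3.4 of \cite{MSS4}, with Lemma 3.5 of that paper applied to each block.

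\begin{lemma}[Marcus, Spielman and Srivastava]\label{lem:mss}
Let $S_1,S_2$ be real symmetric matrices, and let $\pi$ be a direct sum of independent uniformly random permutation matrices. Then $\mathbb E\det(tI-S_1-\pi S_2\pi^T)$ has only real roots, and for some $\pi$ the largest eigenvalue of $S_1+\pi S_2\pi^T$ is at most the largest root.
\end{lemma}

\begin{theorem}\label{thm:form}
Fix a specification. Let $X=X_0\oplus W_1\oplus\dots\oplus W_m$, where $X_0$ is $C$ or $\{0\}$, and let $M$ be a symmetric operator on $X$. Suppose there are $z_v>0$ such that $T=M+\sum_{v=1}^mz_vQ_v$ is positive definite and, with $b_v=\|Q_vTQ_v\|$,
\begin{equation}\label{eq:crit}
z_v\Bigl(\tr(Q_vT^{-1})-\frac1{b_v}\Bigr)\le d_v-k_v-1\qquad\text{for every hub }v.
\end{equation}
Then there is a detachment with the given specification for which $M$ is positive definite on $X_0\oplus F$.
\end{theorem}

\begin{proof}
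The $X_0$ block of $M$ equals that of $T$, so it is positive definite. Eliminating it by a Schur complement leaves the traces in \eqref{eq:crit} unchanged and does not increase $b_v$. Positivity of the Schur complement on $F$ implies positivity of $M$ on $X_0\oplus F$. We may therefore assume $X_0=\{0\}$.

Put $s_v=d_v-k_v$. Since $\tr(Q_vT^{-1})\ge(d_v-1)/b_v$ and $k_v\ge2$, condition \eqref{eq:crit} forces $d_v-1>s_v\ge2$. On the symmetric operators on $X$, define
\[
p_0=\det,\qquad p_v=\partial_{Q_v}^{s_v}p_{v-1},\qquad T_v=M+\sum_{u>v}z_uQ_u .
\]
We claim that $p_v$ is admissible and
\begin{equation}\label{eq:ind}
T_v\in\Gamma(p_v),\qquad\frac{\partial_Yp_v}{p_v}(T_v)\le\tr(YT^{-1})\quad\text{for all }Y\succeq0 .
\end{equation}
This holds for $v=0$. Assume it for $v-1$, and put $r=d_v-1$ and $f(t)=p_{v-1}(T_{v-1}+tQ_v)$. Since $Q_v$ has rank $r$, we have $\partial_{Q_v}^{r+1}p_{v-1}\equiv0$. The polynomial $\hat p=\partial_{Q_v}^rp_{v-1}/r!$ is positive at $I$, because $\det(I+\sum_ut_uQ_u)=\prod_u(1+t_u)^{d_u-1}$. By (H2) it is positive on $\Gamma(p_{v-1})$. So $f$ has degree $r$. Let its roots be $-a_1,\dots,-a_r$.

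We show that $a_i\le b_v$. Write $T_{vv}$ for the $W_v$ block of $T$, and $T_{vc}$ for the block coupling $W_v$ to its orthogonal complement. These are also the corresponding blocks of $T_{v-1}+\sum_{u<v}t_uQ_u$. If $t<-b_v$, then $T_{vv}+tI\prec0$, and so
\[
Y_t=-T_{vc}^T(T_{vv}+tI)^{-1}T_{vc}\succeq0 .
\]
Extend $Y_t$ by zero on $W_v$. Apply Schur's determinant formula to $T_{v-1}+\sum_{u<v}t_uQ_u+tQ_v$, and differentiate $s_u$ times in each $t_u$ at $0$. This gives
\[
f(t)=\det(T_{vv}+tI)\,\hat p(T_{v-1}+Y_t),
\]
which is nonzero by (H1). Thus $a_i\le b_v$, and
\[
z_v\sum_{j\ne i}\frac1{a_j}\le z_v\Bigl(\frac{f'(0)}{f(0)}-\frac1{b_v}\Bigr)\le s_v-1
\]
by the induction hypothesis and \eqref{eq:crit}. Lemma \ref{lem:step} now yields \eqref{eq:ind}. For $v=m$ we get $M\in\Gamma(p_m)$, so
\begin{equation}\label{eq:pos}
p_m(M+tI)>0\qquad(t\ge0).
\end{equation}

Next we identify $p_m$ as an average. Fix one detachment, with space $F$, and let $\pi$ permute the ends at each hub uniformly and independently. Then $\pi F$ is the space of another detachment with the same specification. Let $\zeta$ be the wedge product of an orthonormal basis of $F$. It is a unit vector in the subspace
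\[
\textstyle\bigwedge^{k_1-1}W_1\otimes\dots\otimes\bigwedge^{k_m-1}W_m
\]
of the exterior algebra of $X$. The compression of an operator $S$ to $\pi F$ has determinant $\langle(\bigwedge S)\pi\zeta,\pi\zeta\rangle$. Exterior powers of the standard representation of a symmetric group are irreducible over $\mathbb C$ \cite[Proposition 3.12]{FH}, so the displayed subspace is absolutely irreducible under the product of the symmetric groups. By Schur's lemma, $\mathbb E(\pi\zeta)(\pi\zeta)^T$ is a multiple of the identity on it. Choose orthonormal bases of the $W_v$. The expected determinant is then the mean of the principal minors of $S$ with $k_v-1$ indices in each $W_v$. This mean equals $\gamma p_m(S)$ for a constant $\gamma>0$.

Finally, extend $M$ by zero to all functions on the ends at hubs. In that space let $Q'$ be the projection onto $F^\perp$, and put
\[
\chi_L(t)=\mathbb E\det(tI+M+L\pi Q'\pi^T),\qquad L>0 .
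\]
This polynomial is positive for $t>\|M\|$. As $L\to\infty$, $L^{-\operatorname{rank}Q'}\chi_L(t)$ tends to $\gamma p_m(M+tI)$ uniformly on $[0,\|M\|]$. By \eqref{eq:pos}, $\chi_L$ has no nonnegative root for large $L$. Lemma \ref{lem:mss} gives $\pi$ with $M+L\pi Q'\pi^T\succ0$. Then $M$ is positive definite on $\pi F$.
\end{proof}

In the applications, $T$ is the compression to $X$ of a positive definite operator $\widehat T$ on $\mathcal H$. The inverse of a compression is at most the compression of the inverse, so
\begin{equation}\label{eq:compress}
\tr(Q_vT^{-1})\le\tr(Q_v\widehat T^{-1}).
\end{equation}

\section{Eigenvalues Without Internal Edges}

In this section $\G$ is unweighted and loopless. Let $\mu_1(\G)\ge\mu_2(\G)\ge\cdots$ be the eigenvalues of its normalized adjacency matrix, so that $1-\mu_j(\G)$ are those of its normalized Laplacian. Let $J$ be the involution of $\mathcal H$ that exchanges the two ends of each edge. The normalized adjacency matrices of $\G$ and $\G_D$ are the compressions of $J$ to $C$ and to $C\oplus F$. In particular, $\mu_j(\G)\le\mu_j(\G_D)$ for $j\le n$. As there are no loops, $Q_vJQ_v=0$. For $a>1$ we have
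\begin{equation}\label{eq:res}
(aI-J)^{-1}=\frac{aI+J}{a^2-1}.
\end{equation}

Fix a real number $\Delta\ge3$ and a specification with $k_v\le d_v/\Delta$ at every hub, and put $p=1/\Delta$. Then $d_v-k_v-1\ge(1-p)(d_v-1)-p$. So \eqref{eq:crit} holds whenever
\begin{equation}\label{eq:two}
z_v\tr(Q_vT^{-1})\le(1-p)(d_v-1)\qquad\text{and}\qquad z_v\ge pb_v .
\end{equation}
We first bound the eigenvalues created by the splitting.

\begin{theorem}\label{thm:ram}
Let $\G$ be unweighted and loopless, let $\Delta\ge3$, and let $k_v\le d_v/\Delta$ at every hub. There is a detachment with the given specification for which all eigenvalues of the compression of $J$ to $F$ are less than $2\sqrt{\Delta-1}/\Delta$. In particular,
\[
\mu_{n+1}(\G_D)<\frac{2\sqrt{\Delta-1}}{\Delta}.
\]
\end{theorem}

\begin{proof}
Take $X_0=\{0\}$, $a=\sqrt{\Delta-1}$, $\widehat T=aI-J$, and $z_v=z=(1-p)(a^2-1)/a=(1-2p)a$. The first part of \eqref{eq:two} follows from \eqref{eq:compress} and \eqref{eq:res}. The second holds because $b_v=a$ and $1-2p\ge p$. The form $M$ is the compression of $(a-z)I-J=2paI-J$, and Theorem \ref{thm:form} applies. The last assertion holds because $F$ has codimension $n$ in $C\oplus F$.
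\end{proof}

\begin{remark}
Let $\Delta$ be an integer, let $\G$ consist of two vertices joined by $k\Delta$ edges, and let all pieces have size $\Delta$. Then $C$ is invariant under $J$ and carries the eigenvalues $\pm1$. The spectrum of $\G_D$ is symmetric, so Theorem \ref{thm:ram} gives a bipartite Ramanujan multigraph on $2k$ vertices, as in \cite{MSS4}. Letting $k\to\infty$ shows that the constant cannot be lowered, by the Alon--Boppana bound for the first few eigenvalues \cite{Nilli}.
\end{remark}

We now control the original eigenvalues as well. Define
\[
\Phi_\Delta(\mu)=\mu+\frac{1-\mu^2}{\Delta\mu}=(1-p)\mu+\frac p\mu,\qquad\frac1{\sqrt{\Delta-1}}\le\mu\le1 .
\]
This function increases from the Ramanujan bound to $1$. Curves of this type locate the outliers of low rank perturbations of random matrices \cite{BGN}, and the left endpoint is the Kesten--Stigum threshold of the $\Delta$-regular tree. Here the graph is arbitrary and the error does not depend on its size.

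\begin{theorem}\label{thm:curve}
Under the assumptions of Theorem \ref{thm:ram}, let $\delta$ be the minimum degree of $\G$, and let $(\Delta-1)^{-1/2}\le\mu\le1$. There is a detachment with the given specification such that, for all $1\le j\le n$,
\[
\mu_j(\G)\le\mu_j(\G_D)\le\Phi_\Delta(\mu)+\bigl(\mu_j(\G)-\mu\bigr)_++\delta^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $U:\R^V\to\mathcal H$ be the isometry $Ue_v=\one_v/\sqrt{d_v}$, and let $\mathcal A=U^TJU$. Put
\[
\xi=\delta^{-1/2},\qquad a=(\Delta-1)\mu+\xi,\qquad\bar a=a+\xi,\qquad z=\frac{(1-p)(a^2-1)}{\bar a},
\]
\[
K=(a^2-1)(\bar aI+\mathcal A)^{-1}\succ0,\qquad\widehat T=aI-J-UKU^T .
\]
By \eqref{eq:res}, $K^{-1}-U^T(aI-J)^{-1}U=\frac{\xi}{a^2-1}I$. The Woodbury formula therefore gives
\[
\widehat T^{-1}=\frac{aI+J}{a^2-1}+\frac{(aI+J)UU^T(aI+J)}{\xi(a^2-1)}\succ0 .
\]
We have $Q_vU=0$. If $m_{uv}$ is the number of edges between $u$ and $v$, then
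\[
\tr(Q_vJUU^TJ)=\sum_u\frac{m_{uv}}{d_u}\Bigl(1-\frac{m_{uv}}{d_v}\Bigr)\le\frac{d_v-1}{\delta}.
\]
Thus $\tr(Q_v\widehat T^{-1})\le(d_v-1)\bar a/(a^2-1)$. With $X_0=C$ and $z_v=z$, this is the first part of \eqref{eq:two}. Since $b_v=a$, the second part is equivalent to $(\Delta-2)a^2-a\xi\ge\Delta-1$. It holds because $a(a-\xi)\ge(\Delta-1)^2\mu^2\ge\Delta-1$.

Put $x=a-z$ and $g(t)=a-(a^2-1)/(\bar a+t)$. Theorem \ref{thm:form} gives a detachment for which the compression of $J$ to $C\oplus F$ is at most $g(\mathcal A)\oplus xI$. As $g$ is increasing on $[-1,\infty)$,
\[
\mu_j(\G_D)\le\max\{x,\,g(\mu_j(\G))\}.
\]
Now $g(t)=x$ at $t=\bar a/(\Delta-1)\ge\mu$, and $g'(t)\le1$ for $t\ge0$. So the maximum is at most $x+(\mu_j(\G)-\mu)_+$. Finally,
\[
x=p\bar a+(1-2p)\xi+\frac{(1-p)(1-\xi^2)}{\bar a}\le(1-p)\mu+\xi+\frac p\mu .\qedhere
\]
\end{proof}

No smaller function can replace $\Phi_\Delta$. The examples are random Cayley graphs, in the manner of \cite{AR}, and the proof counts nonbacktracking walks.

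\begin{theorem}\label{thm:sharp}
Let $\Delta\ge3$ be an integer and let $(\Delta-1)^{-1/2}<\mu<1$. There are connected loopless regular graphs $\G^{(L)}$, with degrees divisible by $\Delta$ and tending to infinity, such that $\mu_2(\G^{(L)})\to\mu$ and every $\Delta$-regular detachment of $\G^{(L)}$ has second eigenvalue at least $\Phi_\Delta(\mu)-o(1)$.
\end{theorem}

\begin{proof}
Put $q=\Delta-1$. Fix $\mu'\in[q^{-1/2},\mu)$ and set $r=q\mu'$. Choose an odd $t\ge3$ with $(q\mu)^t>4(t+1)r^t$. By a diagonal argument, it suffices to obtain the lower bound $\Phi_\Delta(\mu')$ for all large $L$.

Choose $d=\Delta L^2$ elements $s_1,\dots,s_d$ of the group $\{\pm1\}^L$, with independent coordinates of mean $\mu$. With probability tending to $1$, no $s_i$ is the identity. Let $\G^{(L)}$ be the union of the $d$ matchings $\{x,xs_i\}$. Its normalized eigenvalues are $d^{-1}\sum_i\prod_{l\in S}s_i(l)$ for $S\subseteq\{1,\dots,L\}$, with means $\mu^{|S|}$. By Hoeffding's inequality they are all within $L^{-1/4}$ of their means, except with probability at most $2^{L+1}e^{-\Delta L^{3/2}/2}$. Each product $s_{i_1}\cdots s_{i_t}$ has independent coordinates of mean at least $\mu^t$. So every such product has coordinate sum at least $L\mu^t/2$, except with probability at most $d^te^{-L\mu^{2t}/8}$. For large $L$, fix a choice with all these properties.

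Take any $\Delta$-regular detachment, with $N$ vertices, and let $N_t$ be the matrix counting its nonbacktracking walks of length $t$. Let $f_l$ assign to each piece the $l$th coordinate of the vertex it comes from. Then $f_l\perp\one$ and $\|f_l\|^2=N$. Walks in the detachment project to walks in $\G^{(L)}$, so
\[
\sum_{l=1}^L\langle N_tf_l,f_l\rangle\ge N\Delta q^{t-1}\cdot\frac{L\mu^t}2 .
\]
The usual recurrence for these walks shows that $N_t$ is the polynomial $u_t-u_{t-2}$ of the unnormalized adjacency matrix. Here $u_t(\lambda)=\sum_{i=0}^t\alpha^i\tilde\alpha^{\,t-i}$, where $\alpha+\tilde\alpha=\lambda$ and $\alpha\tilde\alpha=q$. Some adjacency eigenvalue $\lambda$ on $\one^\perp$ therefore satisfies
\[
u_t(\lambda)-u_{t-2}(\lambda)\ge(q\mu)^t/2>2(t+1)r^t .
\]
If $|\lambda|\le r+q/r$, then $|\alpha|,|\tilde\alpha|\le r$, which contradicts this. If $\lambda<-(r+q/r)$, both roots are negative and one is less than $-1$. Since $t$ is odd, the left side is then negative. Hence $\lambda>r+q/r=\Delta\Phi_\Delta(\mu')$.
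\end{proof}

\section{Preconditioning With Few Internal Edges}

We return to weighted graphs, with loops allowed, and now seek relative error. Let $P$ copy the value at each vertex to its pieces. For a function $f$ on $\G_D$, let $(Rf)(v)$ be the mean of $f$ over the ends at $v$. Then $RP=I$ and $P^TA_DP=A$. Define $c(\G_D)\in[0,1]$ as the largest $c$ such that
\begin{equation}\label{eq:c}
\langle A_Df,f\rangle\ge c\,\langle ARf,Rf\rangle\qquad\text{for all }f .
\end{equation}
When the pieces of each vertex have equal size, $c^{-1/2}$ is the best constant $c_1$ in the fictitious space argument of \cite[Section 4]{HUZ}. If $\G_D$ is connected, then
\[
\langle A^+b,b\rangle\le\langle RA_D^+R^Tb,b\rangle\le c^{-1}\langle A^+b,b\rangle\qquad(b\perp\one).
\]
Indeed, the middle term is the maximum over $f$ of $2\langle b,Rf\rangle-\langle A_Df,f\rangle$. Restricting $f$ to the range of $P$ gives the first inequality, and \eqref{eq:c} gives the second. So $RA_D^+R^T$ preconditions $A$ with condition number at most $1/c$.

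The \emph{leverage score} of an edge $e=(u,v)$ is $\ell_e=\omega_e\langle A^+(e_u-e_v),e_u-e_v\rangle$. These scores lie in $[0,1]$, sum to $n-1$, and vanish on loops. For an end $h$ of $e$, write $\omega_h=\omega_e$ and $\ell_h=\ell_e$. With $h$ ranging over the ends at $v$, put
\[
w_v=\sum_h\omega_h,\qquad\kappa_v=\max_h\omega_h,\qquad\tau_v=\sum_h\omega_h\ell_h,\qquad\theta_v=\frac{\tau_v}{w_v},\qquad\rho_v=\frac{2k_v\kappa_v}{w_v}.
\]
In a loopless unweighted graph, $\theta_v$ is the expected fraction of the edges at $v$ that lie in a uniform spanning tree. If moreover the pieces have degree $\Delta$, then $\rho_v=2/\Delta$.

Order the ends $h,h'$ of each edge $e$, and define $B_0:\mathcal H\to\R^E$ by $(B_0f)_e=f(h)-f(h')$. Let $\Omega=\diag(\omega_h)$ and $B=B_0\Omega^{1/2}$. Let $\Pi$ be the orthogonal projection of $\R^E$ onto $BC$, so that $\Pi_{ee}=\ell_e$. If $f=g+y$ with $g\in C$ and $y\in F$, then
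\[
\langle A_Df,f\rangle=\|Bg+By\|^2,\qquad\langle ARf,Rf\rangle=\|Bg\|^2 .
\]

\begin{lemma}\label{lem:energy}
Suppose $\theta_v\le\theta$ and $\rho_v\le\rho$ at every hub. Let $0<\eta<\eps<1$ and $\beta\ge0$ satisfy
\begin{equation}\label{eq:param}
\Bigl(1-\eta+\frac{\beta\eta}2\Bigr)\Bigl(\frac{2-\eta}{1-\eta}+\frac{\theta\eta}{\eps-\eta}\Bigr)\le2-\rho .
\end{equation}
Then there is a connected detachment with the given specification such that, for all $f=g+y\in C\oplus F$,
\begin{equation}\label{eq:energy}
\langle A_Df,f\rangle\ge(1-\eps)\langle ARf,Rf\rangle+\beta\langle\Omega y,y\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $M_0=B_0^T(I-\Pi/\eps)B_0-\beta I$ and $M=\Omega^{1/2}M_0\Omega^{1/2}$. Since $\eps\|Bg\|^2+2\langle Bg,By\rangle\ge-\|\Pi By\|^2/\eps$, we have
\[
\|Bg+By\|^2\ge(1-\eps)\|Bg\|^2+\beta\langle\Omega y,y\rangle+\langle My,y\rangle .
\]
It suffices to make $M$ positive definite on $F$. Then \eqref{eq:energy} holds, and $\G_D$ is connected because zero energy forces $y=0$ and $g$ constant.

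As $B_0B_0^T=2I$, the three operators
\[
I-\tfrac12B_0^TB_0,\qquad\tfrac12B_0^T(I-\Pi)B_0,\qquad\tfrac12B_0^T\Pi B_0
\]
are orthogonal projections with sum $I$. Their diagonal entries are $\frac12$, $\frac12(1-\ell_h)$ and $\frac12\ell_h$. Put $z=2/\eta-2+\beta$. On their ranges, $M_0+zI$ acts as the positive scalars $2/\eta-2$, $2/\eta$ and $2/\eta-2/\eps$. Therefore $z[(M_0+zI)^{-1}]_{hh}=1-\psi(\ell_h)$, where
\[
\psi(\ell)=1-\frac12\Bigl(1-\eta+\frac{\beta\eta}2\Bigr)\Bigl(\frac{2-\eta}{1-\eta}+\frac{\ell\eta}{\eps-\eta}\Bigr).
\]
The function $\psi$ is affine and decreasing, and it is less than $1$ for $\ell\ge0$. Condition \eqref{eq:param} says that $\psi(\theta)\ge\rho/2$.

For every vertex $v$ put $z_v=z\kappa_v$, and for an end $h$ at $v$ put $r_h=\omega_h/\kappa_v\in(0,1]$. Let $\widehat T$ be obtained from $M$ by adding $z_v$ to the diagonal entries at the ends at $v$. For each $h$,
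\[
\Omega^{-1/2}\widehat T\Omega^{-1/2}=M_0+\diag(z/r_{h'})\succeq M_0+zI+z(r_h^{-1}-1)e_he_h^T\succ0 .
\]
The Sherman--Morrison formula gives
\[
z_v(\widehat T^{-1})_{hh}\le\frac{1-\psi(\ell_h)}{1-(1-r_h)\psi(\ell_h)}
=1-r_h\psi(\ell_h)-\frac{r_h(1-r_h)\psi(\ell_h)^2}{1-(1-r_h)\psi(\ell_h)}\le1-r_h\psi(\ell_h).
\]
Summing over the ends at a hub $v$, we obtain
\[
z_v\sum_h(\widehat T^{-1})_{hh}\le d_v-\frac{w_v}{\kappa_v}\psi(\theta_v)\le d_v-k_v .
\]
Let $u=\one_v/\sqrt{d_v}$. Since $\Pi Bu=Bu$, we have $\langle Mu,u\rangle\le0$. Thus $\langle\widehat T^{-1}u,u\rangle\ge1/\langle\widehat Tu,u\rangle\ge1/z_v$. Subtracting this term from the last sum gives $z_v\tr(Q_v\widehat T^{-1})\le d_v-k_v-1$. By \eqref{eq:compress}, Theorem \ref{thm:form} applies to the compression of $M$, with $X_0=\{0\}$.
\end{proof}

We can now state the spectral detachment theorem. Put
\[
c_0(\theta,\rho)=\Bigl(\sqrt{(1-\theta)(1-\rho)}-\sqrt{\theta\rho}\Bigr)^2=1-\Bigl(\sqrt{\theta(1-\rho)}+\sqrt{\rho(1-\theta)}\Bigr)^2 .
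\]

\begin{theorem}\label{thm:main}
Let $\G$ be a connected weighted graph with a specification. Let $\theta$, $\rho$ and $\sigma$ be the maxima over the hubs of $\theta_v$, $\rho_v$ and $\max_id_{v,i}/d_v$.
\begin{enumerate}
\item[(i)] If $\theta+\rho<1$, some connected detachment has $c(\G_D)\ge c_0(\theta,\rho)$.
\item[(ii)] Every detachment has $c(\G_D)\le(1-\theta)/(1-\sigma)^2$.
\end{enumerate}
Consequently, with the maximum taken over the detachments with this specification,
\begin{equation}\label{eq:best}
1-\theta-3\sqrt\rho\ \le\ \max c(\G_D)\ \le\ 1-\theta+2\sigma .
\end{equation}
\end{theorem}

\begin{proof}
(i) We have $\theta>0$, since every vertex meets an edge that is not a loop. Put
\[
s=\sqrt{\frac{\theta\rho(1-\rho)}{1-\theta}},\qquad\eta=\rho+s,\qquad\eps=\eta+\frac{\theta\eta(1-\eta)}s,\qquad\beta=0 .
\]
The assumption $\theta+\rho<1$ gives $\eta<1$, so $\eta<\eps$. Expanding,
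\[
\eps=\rho+\theta(1-2\rho)+(1-\theta)s+\frac{\theta\rho(1-\rho)}s=1-c_0(\theta,\rho)<1 .
\]
The left side of \eqref{eq:param} equals $2-\eta+s=2-\rho$, so Lemma \ref{lem:energy} applies.

(ii) Write $c=c(\G_D)$. We first show that
\begin{equation}\label{eq:angle}
c\|By\|^2\le\|(I-\Pi)By\|^2\qquad(y\in F).
\end{equation}
This is clear if $\Pi By=0$. Otherwise choose $g\in C$ with $Bg=-\|By\|^2\,\Pi By/\|\Pi By\|^2$. Then $\|Bg+By\|^2/\|Bg\|^2=\|(I-\Pi)By\|^2/\|By\|^2$, which gives \eqref{eq:angle}.

Fix a hub $v$. For each piece $x$ of $v$, let $y_x=\one_x-(|x|/d_v)\one_v\in F_v$. Let $w'\le w_v$ be the total weight of the ends at $v$ whose edges are not loops of $\G_D$. Counting edge by edge,
\[
\sum_x\|B\one_x\|^2=w',\qquad\sum_x\|By_x\|^2\ge(1-\sigma)^2w' .
\]
For an end $h$ at $v$ of an edge $(v,u)$, put $\phi_h=e_v-e_u$. The potential $A^+\phi_h$ is largest at $v$, by the maximum principle. So $\langle A^+\phi_h,\phi_{h'}\rangle\ge0$ for all ends $h,h'$ at $v$, and
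\[
\|\Pi B\one_x\|^2=\sum_{h,h'\in x}\omega_h\omega_{h'}\langle A^+\phi_h,\phi_{h'}\rangle\ge\sum_{h\in x}\omega_h\ell_h .
\]
Also $(I-\Pi)By_x=(I-\Pi)B\one_x$. Summing \eqref{eq:angle} over the $y_x$ gives
\begin{equation}\label{eq:need}
c(1-\sigma)^2\le1-\frac{\tau_v}{w'}\le1-\theta_v .
\end{equation}

Since $c\le1$, this gives the upper bound in \eqref{eq:best}. If $\theta+\rho<1$, the lower bound follows from $1-c_0\le(\sqrt\theta+\sqrt\rho)^2\le\theta+3\sqrt\rho$. Otherwise $1-\theta\le\min\{1,\rho\}\le\sqrt\rho$, and the lower bound is trivial.
\end{proof}

This determines how heavy the internal edges must be. Adding loops of total weight $I_v$ at $v$ changes no leverage score, and it turns $\theta_v$ into $\tau_v/(w_v+2I_v)$. Up to the two error terms in \eqref{eq:best}, computed for the graph with loops, the accuracy $c\ge1-\eps$ is therefore attainable exactly when
\[
I_v\ge\tfrac12\bigl(\tau_v/\eps-w_v\bigr)\qquad\text{at every hub.}
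\]

\begin{remark}\label{rem:sharp}
Part (ii) shows that $c_0$ is sharp as $\rho,\sigma\to0$. Two examples show that the threshold $\theta+\rho=1$ and the value $c_0(0,2/\Delta)=1-2/\Delta$ are sharp as well.

(a) Attach $\lfloor ar\rfloor$ pendant edges to each vertex of $K_r$, and split each clique vertex into $k$ pieces. As $r\to\infty$, $\theta\to a/(1+a)$. A connected detachment needs $rk-1\le\binom r2$, which forces $\theta+\rho\le1+o(1)$.

(b) Join two copies of $K_r$ by one edge, so that $\theta=O(1/r)$. Fix an integer $\Delta\ge3$, and take any detachment with pieces of size at most $\Delta$, even after adding loops of unit weight. Put $q=\Delta-1$ and $u=(q^{-j}-q^{-t})_+$, where $t$ is a fixed positive integer and $j$ is the distance in $\G_D$ to the nearer endpoint of the bridge. Let $f=\pm(1-2u/\Delta)$, with opposite signs on the two sides. Each side has at most $q^{j+1}$ edges between distances $j$ and $j+1$, so
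\[
\langle A_Df,f\rangle\le4\Bigl(1-\frac2\Delta\Bigr)^2+\frac{8(\Delta-2)}{\Delta^2}+O(q^{-t})=4\Bigl(1-\frac2\Delta\Bigr)+O(q^{-t}).
\]
The support of $u$ has bounded size, so $\langle ARf,Rf\rangle\ge4-o(1)$ as $r\to\infty$. Letting $r\to\infty$ and then $t\to\infty$ gives $c(\G_D)\le1-2/\Delta+o(1)$.
\end{remark}

Taking $\beta>0$ in Lemma \ref{lem:energy} gives relative bounds for eigenvalues.

\begin{lemma}\label{lem:eig}
Let $\G$ be unweighted and let $\G_D$ satisfy \eqref{eq:energy}. Give each vertex $v$ a mass $m_v>0$, and give each piece $x$ of $v$ the mass $m_v|x|/d_v$. Let $\lambda_j$ and $\lambda_j^D$ be the eigenvalues of $A$ and $A_D$ relative to these diagonal mass matrices, in increasing order, with $\lambda_j=\infty$ for $j>n$. Then
\[
\min\Bigl\{(1-\eps)\lambda_j,\ \beta\min_{v\text{ a hub}}\frac{d_v}{m_v}\Bigr\}\le\lambda_j^D\le\lambda_j\qquad\text{for all }j .
\]
\end{lemma}

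\begin{proof}
The spaces $C$ and $F$ are orthogonal for the mass inner product. On $C$ that product is the one of $\G$, and on $F_v$ it is $m_v/d_v$ times the standard one. Apply the min--max principle to \eqref{eq:energy} for the lower bound, and to the restriction to $C$ for the upper bound.
\end{proof}

\begin{corollary}\label{cor:rel}
Let $\theta,\rho>0$ satisfy $\theta+\rho<1$, and let $0<c<c_0(\theta,\rho)$. There is $\beta=\beta(\theta,\rho,c)>0$ with the following property. If $\G$ is unweighted and loopless, and $\theta_v\le\theta$ and $\rho_v\le\rho$ at every hub, then for some detachment the normalized Laplacian eigenvalues $\nu_j=1-\mu_j$ satisfy
\[
\min\{c\,\nu_j(\G),\beta\}\le\nu_j(\G_D)\le\nu_j(\G)\qquad(1\le j\le n).
\]
\end{corollary}

\begin{proof}
Keep $\eta$ as in the proof of Theorem \ref{thm:main}(i), and increase $\eps$ to $1-c$. Then \eqref{eq:param} is strict at $\beta=0$, so it holds for some $\beta>0$. Apply Lemmas \ref{lem:energy} and \ref{lem:eig} with $m_v=d_v$.
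\end{proof}

For example, a connected simple vertex-transitive graph of degree $d$ has $\tau_v=2(n-1)/n$, so $\theta_v<2/d$. If $d\ge9$ is divisible by $3$, such a graph has a cubic detachment that preserves all $n$ normalized Laplacian eigenvalues up to an absolute constant factor, however small its spectral gap.

We finish with the conjecture of \cite{KV}, for the scaled operator of \cite{HUZ}. This is $\widetilde A_D=D_s^{-1}A_DD_s^{-1}$, where $D_s$ is diagonal with entry $k_v^{-1/2}$ on the pieces of $v$. No assumption on leverage scores is needed, and no weight exceeds $1$.

\begin{theorem}\label{thm:kv}
Let $\G$ be connected, unweighted and loopless. Let $0<\eps\le1/2$ and $\Lambda\ge0$, and let $\Delta\ge20/\eps$ be an odd integer. The vertices of degree greater than $\Delta$ can be disaggregated, using at most
\[
\frac{10n}\eps+\sum_{v:\,d_v>\Delta}\Bigl(\Delta+\bigl(\Lambda-d_v/2\bigr)_+\Bigr)
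\]
internal edges of unit weight, possibly parallel, so that the following hold. The graph $\G_D$ is connected and has maximum degree at most $\Delta$. Inequality \eqref{eq:c} holds with $c=1-\eps$, where $R$ is the plain average over the pieces. Moreover,
\[
\min\{(1-\eps)\lambda_j(A),\Lambda\}\le\lambda_j(\widetilde A_D)\le\lambda_j(A)\qquad(1\le j\le n).
\]
\end{theorem}

\begin{proof}
We may assume that some degree exceeds $\Delta$. At each such vertex add the least number $I_v$ of loops for which $d_v+2I_v$ is divisible by $\Delta$ and is at least $\max\{10\tau_v/\eps,2\Lambda\}$. Since $\Delta$ is odd,
\[
I_v\le5\tau_v/\eps+(\Lambda-d_v/2)_++\Delta .
\]
The stated count follows from $\sum_v\tau_v=2(n-1)$. Specify pieces of size $\Delta$ at these vertices. In the graph with loops, $\theta_v,\rho_v\le\eps/10$ at every hub. Take $\theta=\rho=\eps/10$, $\beta=1/2$ and $\eta=\eps/2\le1/4$. The left side of \eqref{eq:param} is at most
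\[
2-\eta+\frac{\eta(2-\eta)}{4(1-\eta)}+\frac\eps{10}\le2-\frac{5\eps}{24}+\frac\eps{10}\le2-\frac\eps{10}.
\]
Apply Lemma \ref{lem:energy}, and then Lemma \ref{lem:eig} with $m_v=1$. The mass matrix on the pieces is $D_s^2$, so $\lambda_j^D=\lambda_j(\widetilde A_D)$. Finally, discard the loops of $\G_D$, which does not change $A_D$.
\end{proof}

Take $\Delta=O(1/\eps)$, and let $\Lambda$ be half the least degree of a hub. Theorem \ref{thm:kv} then uses $O(n/\eps)$ internal edges and preserves every eigenvalue up to $\Lambda$ with relative error $\eps$. With $\Lambda=\lambda_n(A)$ it preserves all $n$ eigenvalues, at the stated extra cost. For $c\ge1-\eps$ with unit weights, neither order can be improved in general. Remark \ref{rem:sharp}(b) forces $\Delta\ge2/\eps$. For a star whose center is split into pieces of bounded size, \eqref{eq:need} forces at least $(1-o(1))(1-\eps)n/(2\eps)$ internal edges as $n\to\infty$.

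\begin{remark}
The detachments given by different theorems, or by different values of $\mu$ in Theorem \ref{thm:curve}, need not coincide. The only nonconstructive step in our existence results for detachments is Lemma \ref{lem:mss}. We do not give a polynomial time algorithm for finding them.
\end{remark}

\end{document}
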